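# A Memory–Parameter Trade-off for Approximate Information States

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sinha and Mahajan bound the loss of a history representation in asymmetric actor-critic by a quantity that is linear in its belief error. With $K$ representation values and $d+1$ hidden states, this gives at best the worst-case rate $K^{-1/d}$, whereas a memory built for one reward can reach about $K^{-2/d}$. We determine the cost of closing this gap. A family of $2^W$ recurrent $K$-state encoders is designed from the dynamics. After the reward is revealed, the best encoder in the family is used with the best policy. We show that the worst-case loss over finite POMDPs is $(K\min\{K,W\})^{-1/d}$ up to a factor of order $K^{\kappa}$, for every $\kappa>0$ and every fixed horizon that is large enough in terms of $d$ and $\kappa$. Constants depend on $d$, the horizon and the discount factor, and the hard instances have action and observation sets of size polynomial in $K$. Thus, at long horizons, the exponent in the linear bound is optimal for every recurrent architecture with $K^{o(1)}$ parameter bits, however it is trained.**

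## I. Introduction

### A. Motivation

Asymmetric actor-critic methods use the hidden state of a partially observable Markov decision process (POMDP) during training, while the policy sees only a compressed history [1], [2]. Sinha and Mahajan [1] adapt the approximate information state (AIS) of [3] to this setting. For a recurrent representation, their main theorem says that a belief error of $\delta$ costs $O(\delta)$ in value. Later analyses of asymmetric learning concentrate on sample complexity and critic error [4], [5]. We ask whether a better representation of the same size could have a much smaller loss.

There is reason to expect so. With $d+1$ hidden states, $K$ values resolve the belief to order $K^{-1/d}$, and a rounded Bayes filter has a loss of that order [6]. But value functions are convex, and $K$ affine pieces approximate a Lipschitz convex function to order $K^{-2/d}$ [7]. This quadratic gain is familiar in max-plus control [8] and channel quantization [9]. A different auxiliary loss, or end-to-end training, might be expected to capture it.

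The lower bounds that we know do not settle this. The order-optimality example of Saldi, Yüksel and Linder [10] concerns quantization of a fully observed model. The closest POMDP result is the converse of Kutay, Eryilmaz and Shroff [11] for finite-state controllers. It fixes the reward before the controller, and in our setting no argument of that kind can pass the quadratic rate. Feng and Meng [12] determine the order of the number of bits needed for recursive prediction. Nayebi [13] and Yamin et al. [14] show that low regret across tasks forces a memory to separate histories that need different decisions. These results do not give the exponent.

The difficulty is that the policy knows the reward, and so it knows which beliefs it is likely to meet. The encoder may therefore store only a hash of the belief, as in coding with side information [15]. A packing argument does not exclude this.

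Our main contribution is a lower bound that covers all such encoders. It also allows $W$ bits of the encoder's description to depend on the reward. We complement it with an upper bound whose exponent matches, for every $W$, as the horizon grows. The two endpoint upper bounds are essentially known from [6]–[9]. To our knowledge, the lower bound for $W\ll K$ and the trade-off between the endpoints are new.

### B. Notation Used

We write $[K]=\{1,\dots,K\}$, and $\Delta(\mathsf X)$ for the distributions on $\mathsf X$. The state space is $\mathsf S=[n]$, with $n\ge2$ and $d=n-1$. The unit vectors are $e_s$ and the uniform distribution is $o$. The norm $\|\cdot\|$ is the Euclidean or operator norm. We identify the zero-sum vectors in $\mathbb R^n$ isometrically with $\mathbb R^d$. The letter $C$ denotes a positive constant that depends only on $n$, the horizon $T$ and the discount factor $\gamma$. Its value may change between occurrences.

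## II. Background

### A. Background on POMDPs and recurrent encoders

An *environment* consists of finite sets $\mathsf A$ and $\mathsf Y$, time-homogeneous kernels $P^{\mathsf S}(s_{t+1}\mid s_t,a_t)$ and $P^{\mathsf Y}(y_t\mid s_t,a_{t-1})$, an initial state distribution and an initial action $a_0$. A *reward* is a function $r\colon\mathsf S\times\mathsf A\to[0,1]$. The return is $\mathbb E\sum_{t=1}^T\gamma^{t-1}r(S_t,A_t)$, with $\gamma\in(0,1]$. As in [1], the history contains the observations and actions.

Let $b_t$ be the belief, and let $V_t^\star$ and $Q_t^\star$ be the optimal value functions. By telescoping, the return of any policy falls short of the optimum by

$$\mathbb E\sum_{t=1}^T\gamma^{t-1}\big[V_t^\star(b_t)-Q_t^\star(b_t,A_t)\big].\tag{1}$$

A *$K$-state encoder* $f$ generates $Z_t\in[K]$ by

$$Z_1=f_1(Y_1),\qquad Z_t=f_t(Z_{t-1},A_{t-1},Y_t).$$

We write $\operatorname{loss}(f,r)$ for the minimum of (1) over policies $A_t\sim\pi_t(Z_t)$. The return is affine in each $\pi_t(z)$ separately, so a deterministic policy attains this minimum.

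### B. Background on AIS with state information

Definition 2 of [1] asks for approximations of three objects: the reward given $(S_t,Z_t,A_t)$, the law of $Z_{t+1}$ given $(S_t,Z_t,A_t)$, and the belief given $Z_t$. The errors are $\varepsilon$, $\delta^{\mathsf Z}$ and $\delta^{\mathsf S}$, uniformly over histories. We measure the last two in total variation.

For a time-homogeneous recurrent encoder one can take $\varepsilon=\delta^{\mathsf Z}=0$, because $(S_t,Z_t,A_t)$ determines both the reward and the law of $Z_{t+1}$. Theorem 1 of [1] then gives

$$\operatorname{loss}(f,r)\le 2T^2\delta^{\mathsf S}\quad\text{for every reward }r.\tag{2}$$

Thus the remaining condition on the encoder does not involve the reward.

## III. Representation loss with limited memory and parameters

### A. Lower and upper bounds

*Definition 1:* For $K\ge1$ and $W\ge0$, let

$$\mathcal L(K,W)=\sup_{\text{environments}}\ \inf_{|\mathcal F|\le2^W}\ \sup_r\ \min_{f\in\mathcal F}\operatorname{loss}(f,r),$$

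where $\mathcal F$ ranges over nonempty families of $K$-state encoders.

The case $W=0$ is a reward-independent representation. A recurrent network with $\log_2K$ bits of hidden state and $W$ bits of trainable weights is one such family $\mathcal F$. The definition grants it knowledge of the dynamics, perfect training and an unrestricted actor.

*Theorem 1:* Let $J\ge4$ be an integer and $T\ge n(J+1)^2$. For all $K,W\ge1$,

$$\mathcal L(K,W)\ge C^{-1}K^{-11/(dJ)}\big(K\min\{K,W\}\big)^{-1/d}.$$

The environments used have $|\mathsf A|,|\mathsf Y|\le CK^C$. The bound also holds for families of randomized encoders, even if the policy knows the random seed.

See Appendix III for the proof.

*Theorem 2:* For every $T\ge1$ and all $K,W\ge1$, we have $\mathcal L(K,0)\le CK^{-1/d}$ and

$$\mathcal L(K,W)\le C(\log 2K)^{1/d}\big(K\min\{K,W\}\big)^{-1/d}.$$

See Appendix IV for the proof.

For $W=K^{a}$ with $0\le a\le1$, the exponent of the loss therefore tends to $(1+a)/d$ as the horizon grows. In the same limit, a small loss $\epsilon$ requires about $d\log_2(1/\epsilon)$ bits of reward-independent memory. Half as many bits suffice when the memory is fully adapted to the reward.

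### B. How far the AIS bound can be improved

The lower bound holds in environments where (2) applies at its best rate.

*Corollary 1:* Let $J\ge4$ and $T\ge n(J+1)^2$. For every $K$ there is an environment with the following properties.

1) One $K$-state encoder satisfies (2) with $\delta^{\mathsf S}\le CK^{-1/d}$.
2) For every family of at most $2^{K^{1/J}/C}$ encoders with $K$ states, some reward gives every member a loss of at least $C^{-1}K^{-(1+10/J)/d}$.

Hence, for any $\kappa>0$ and a long enough horizon, $\delta^{\mathsf S}$ in (2) cannot be replaced by $C(\delta^{\mathsf S})^{1+\kappa}$. This remains true if the AIS may be exchanged for a reward-trained encoder of the same size with $K^{o(1)}$ parameter bits.

## IV. A family of hard POMDPs

### A. The main idea

A quadratic reward with loss $\epsilon$ elicits a belief in a ball of radius $\rho$ to precision $\sqrt{\rho\epsilon}$. This takes $(\rho/\epsilon)^{d/2}$ memory states. Suppose the encoder has hashed two beliefs together, and fresh observations then select a random affine map. The encoder does not know which belief the policy expects, so it must retain both images. This takes $(\rho/\epsilon)^d$ states, which cancels the quadratic gain.

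We apply this argument one digit at a time to show that hashing cannot help. Revealing the leading digits and asking for the next one is the augmented-indexing idea from communication complexity [16]. Running many independent copies of the task defeats the $W$ parameter bits.

### B. The environment

Fix integers $4\le h\le J$, $T\ge n(J+1)^2$ and $B\ge B_0$, where $B_0$ is sufficiently large in terms of $n$ and $T$. Set

$$\rho_j=\frac{(4B)^{-j}}{4n^2},\qquad \rho=\rho_h,\qquad N=B^{d(h-3)},\qquad m=d(J+1),\qquad\lambda=\frac1{10n}.$$

**Centers.** A center is a distribution $c=o+\sum_{j=1}^J\rho_jD_j$ with digits $D_j\in\{0,\dots,B-1\}^d$. Let $c^{(j)}$ be its truncation to $j$ digits. Each coordinate of $c-c^{(j)}\in\mathbb R^d$ lies in $[0,\rho_j/4]$. Hence

$$\|c-c^{(j)}\|\le\tfrac{\sqrt d}4\rho_j,\qquad \|c-c'\|\ge\tfrac34\rho_j\ \text{ if $c,c'$ first differ in digit $j$}.\tag{3}$$

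**Signals.** A signal takes the value $y\in[B]$ with probability $(1+\nu_y\mathbf 1\{s=1\})/B$ in state $s$, where $\nu_y=B\rho(2y-B-1)/2$. This probability is at least $1/(2B)$. The Bayes update is

$$\beta_y(x)=x+\frac{\nu_yx(1)}{1+\nu_yx(1)}(e_1-x).$$

The numbers $\nu_y$ have spacing $B\rho$ and satisfy $|\nu_y|\le B^2\rho/2\le B^{-2}$. Therefore, for $x,x'\in\Delta(\mathsf S)$, centers $c$ and $y\ne y'$,

$$\tfrac12\|x-x'\|\le\|\beta_y(x)-\beta_y(x')\|\le2\|x-x'\|,\tag{4}$$

$$\|\beta_y(c)-c\|\le B^2\rho,\qquad\|\beta_y(c)-\beta_{y'}(c)\|\ge B\rho/C.\tag{5}$$

**Threads.** Let $g_1,\dots,g_N$ be the points $c^{(h-3)}+(e_1-o)/2$. They are strictly positive distributions. The initial distribution is their mean $\bar g$, and $P^{\mathsf Y}(i\mid s,a_0)=g_i(s)/(N\bar g(s))$. Thus $Y_1$ is uniform on $[N]$ and $b_1=g_{Y_1}$. We call $Y_1$ the *thread*.

**Moves.** A move is an action $a=(y,\tilde c,c',u,L)$, where $y\in[B]$, $\tilde c$ and $c'$ are centers, $u\in\mathbb R^d$ and $L\in\mathbb R^{d\times d}$. It draws the next state from $F_a(e_s)$, where

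$$F_a(b)=c'+u+L\big(b-\beta_y(\tilde c)\big),$$

and it is followed by a signal. All our moves have $\|u\|\le\rho/8$ and $\|L\|\le3\lambda/2$. So $F_a(e_s)$ is within $1/n$ of $o$ and is a distribution.

**Scripts.** A *type* $I$ is a strictly decreasing, possibly empty, sequence in $\{0,\dots,J-1\}$. Let $j(I)$ be its last entry, with $j(\emptyset)=J$. Its final time is $\ell=2+|I|(m+1)\le T$.

A *random script* $\theta$ has a type drawn uniformly from the $2^J$ types, and independent uniform centers $c_2,\dots,c_\ell$. At time 1 it prescribes the move $(1,o,c_2,0,0)$. For each entry $j$ of $I$ in turn, it then prescribes a *block* of $m+1$ moves. With $k=\max\{j,h\}$, the move at time $t$ after the signal $Y_t=y$ is as follows.

1) The first move of the block is the *zoom* $\big(y,c_t^{(j)},c_{t+1},0,\lambda(\rho_k/\rho_j)\mathrm{Id}\big)$.
2) The other $m$ moves are the *scrambles* $\big(y,c_t,c_{t+1},U_{t,y},\lambda(\mathrm{Id}+E_{t,y})\big)$.

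All entries of the *tables* $U_{t,y}\in\mathbb R^d$ and $E_{t,y}\in\mathbb R^{d\times d}$ are independent. They are uniform on $B^{J+3}$ equally spaced points spanning $[0,\rho_k/(8n)]$ and $[0,1/(2n)]$, respectively. In particular, $\|E_{t,y}\|\le1/2$.

The action set contains all moves that occur in scripts, together with $a_0$, an *idle* action, and *reports* $(c,\hat y)$. Here $c$ is a center and $\hat y$ is a word over $[B]$ of length less than $T$. Action $a_0$ redraws the state from $\bar g$. Reports and the idle action redraw it from $o$ and give a constant observation. This completes the environment. Its alphabets have size at most $B^C$.

A script and a word $y=(y_2,\dots,y_\ell)$ determine a *run*. Let $x_t(y)$ be the law of $S_t$ on this run just before $y_t$ is seen, so that $b_t=\beta_{y_t}(x_t)$. Then $x_2=c_2$, and after each move of a block with entry $j$,

$$\|x_{t+1}-c_{t+1}\|\le\rho_k/4\le\rho/4,\qquad k=\max\{j,h\}.\tag{6}$$

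Indeed, by (3) and (4), a zoom sends any $x_t$ within $\rho_j/4$ of $c_t$ to within $\lambda n\rho_k/2$ of $c_{t+1}$. A scramble sends any $x_t$ within $\rho_k/4$ of $c_t$ to within $\rho_k/8+3\lambda\rho_k/4$ of $c_{t+1}$. Since the entries of $I$ decrease, (6) follows by induction.

### C. What an encoder cannot do

Set

$$\eta=4^{-J-2},\qquad K_0=B^{d(J-h+4)},\qquad\tau_k=\rho_kB^{-(J-k+6)/2}.$$

*Definition 2:* Let $\theta$ have type $I$, and let $k=\max\{j(I),h\}$. An encoder *serves* $\theta$ in thread $i$ if there are a set $\mathsf Z_\theta\subseteq[K]$ with $|\mathsf Z_\theta|\le K_0$ and a map $\psi_\theta$ such that, on the run with $Y_1=i$ and a uniformly random word,

$$\mathbb P\big(Z_\ell\in\mathsf Z_\theta,\ \|\psi_\theta(Z_\ell)-x_\ell\|\le\tau_k\big)\ge1-\eta.\tag{7}$$

Note that the decoder $\psi_\theta$ knows the entire script.

*Lemma 1:* If $K\le B^{dJ}/2$, then for every $K$-state encoder and every thread, a random script is unserved with probability at least $\eta$.

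See Appendix I for the proof.

### D. Rewards that enforce the scripts

Give each thread $i$ a script $\theta_i$. Call a thread *crowded* if one of its centers shares its first $h-2$ digits with $o$ or with the center of any other (thread, time) pair.

*Lemma 2:* Let $K\le B^{dJ}/2$. For any scripts $\theta_1,\dots,\theta_N$ there is a reward $r$ with the following property. If a $K$-state encoder $f$ fails to serve $\theta_i$ in at least $3\eta N/8$ uncrowded threads $i$, then

$$\operatorname{loss}(f,r)\ge C^{-1}B^{-(J+h+6)}.$$

The reward combines a quadratic scoring rule with potential-based shaping [17]. See Appendix II for the proof.

## V. Conclusions

For long horizons, the linear bound of [1] has the best possible exponent among recurrent representations with few reward-dependent parameters. Beyond that regime, the worst-case loss is governed by the product of the numbers of memory states and parameter bits, until the two are equal.

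These are worst-case statements with growing alphabets, and they do not by themselves explain the experiments in [1]. We have not optimized the dependence of the constants on $n$, $T$ and $\gamma$. The exact exponent at each fixed horizon, and the case of bounded alphabets, remain open.

## APPENDIX I. PROOF OF LEMMA 1

Fix the encoder and the thread, and suppose that the lemma fails. Throughout this appendix, signals are uniform and independent of the script. Choose $(\mathsf Z_\theta,\psi_\theta)$ for each served script, and put $\mathsf Z_\theta=\emptyset$ for the others. Call a run *accurate* if the event in (7) holds. Conditional on any type, a run is inaccurate with probability at most $2^J\eta+\eta\le2^{J+1}\eta$.

For a random script of type $I$, let $\operatorname{err}(I)$ be the least error probability in guessing $c_\ell^{(j(I))}$ from $(Z_\ell,Y_\ell)$. For $0\le j<j(I)$, let $\operatorname{err}_j(I)$ be the least error probability in guessing digit $j+1$ of $c_\ell$ from $(Z_\ell,Y_\ell,c_\ell^{(j)})$. Guessing the digits in order gives $\operatorname{err}(I)\le\sum_{j<j(I)}\operatorname{err}_j(I)$.

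Let $Ij$ denote $I$ with $j$ appended. We will show that

$$\operatorname{err}_j(I)\le\operatorname{err}(Ij)+\zeta,\qquad\zeta=2^{J+2}\eta+CB^{-d/2}.\tag{8}$$

Induction on $j(I)$ then gives $\operatorname{err}(I)\le(2^{j(I)}-1)\zeta$. In particular, $\operatorname{err}(\emptyset)\le\frac14+CB^{-d/2}<\frac12$. But $c_2$ is uniform on $B^{dJ}$ points and independent of $Y_2$, so $\operatorname{err}(\emptyset)\ge1-K/B^{dJ}\ge\frac12$. This is a contradiction, and it remains to prove (8). Let $k=\max\{j,h\}$.

**Step 1: Two runs with the same memory.** Draw a run $\omega$ of type $I$, consisting of a script and a word. Let $\omega'$ be a conditionally independent copy given $(Z_\ell,Y_\ell,c_\ell^{(j)})$. Let $\mathcal D$ be the event that their final centers differ in digit $j+1$. Since $1-\max_ip_i\le1-\sum_ip_i^2$ for any distribution $p$, we have $\operatorname{err}_j(I)\le\mathbb P(\mathcal D)$.

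Extend both runs by a block with entry $j$, using the same fresh centers, tables and signals. Each extended run has the law of a run of type $Ij$. The zoom depends on the past only through $Y_\ell$ and $c_\ell^{(j)}$. So the encoder receives the same inputs in both extensions and ends in the same state $Z_+$.

Write $c_+$ and $Y_+$ for the final center and signal, and $\mathbf y\in[B]^m$ for the signals that select the scrambles. The final values of $x$ in the two runs are $c_++\xi(\mathbf y)$ and $c_++\xi'(\mathbf y)$. The functions $\xi$ and $\xi'$ do not depend on $c_+$ or $Y_+$.

On $\mathcal D$, (3) and (6) give $\|x_\ell-x'_\ell\|\ge\rho_{j+1}/4$. By (4), the zoom multiplies distances by at least $\lambda\rho_k/(2\rho_j)$, and each scramble multiplies them by at least $\lambda/4$. Hence, at all times after the zoom,

$$\|x_t-x'_t\|\ge\rho_k/(CB).\tag{9}$$

**Step 2: The two images are spread out jointly.** Say that $\mathbf y$ and $\tilde{\mathbf y}$ *collide* if

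$$\|\xi(\mathbf y)-\xi(\tilde{\mathbf y})\|\le2\tau_k\quad\text{and}\quad\|\xi'(\mathbf y)-\xi'(\tilde{\mathbf y})\|\le2\tau_k.$$

Let $\chi$ be the probability that two independent uniform words collide. Fix $(\omega,\omega')\in\mathcal D$ and the new centers. We bound the mean of $\chi$ over the new tables.

Fix $\mathbf y\ne\tilde{\mathbf y}$, and let $t$ be the last time at which they differ. Condition on all tables except $(U,E)=(U_{t,y_t},E_{t,y_t})$. This fixes both runs under $\tilde{\mathbf y}$. It also fixes, under $\mathbf y$, the vectors

$$v=\beta_{y_t}(x_t)-\beta_{y_t}(c_t),\qquad v'=\beta_{y_t}(x_t')-\beta_{y_t}(c_t).$$

After time $t$ both words apply the same maps, which shrink distances by at most a constant factor. So a collision requires $U+\lambda(\mathrm{Id}+E)v$ and $U+\lambda(\mathrm{Id}+E)v'$ to lie in two fixed balls of radius $C\tau_k$.

Subtracting shows that $E(v-v')$ lies in a fixed ball of radius $C\tau_k$. By (4) and (9), some coordinate of $v-v'$ has magnitude at least $\rho_k/(CB)$. Given the other columns of $E$, each entry of the corresponding column is confined to an interval of length $CB\tau_k/\rho_k$. Given $E$, each coordinate of $U$ is confined to an interval of length $C\tau_k$.

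The grids have $B^{J+3}\ge\rho_k/\tau_k$ points, so these two events have probability at most $C(B\tau_k/\rho_k)^d$ and $C(\tau_k/\rho_k)^d$. Including the case $\mathbf y=\tilde{\mathbf y}$, and using $k\ge4$, we get

$$\mathbb E\chi\le B^{-m}+CB^d(\tau_k/\rho_k)^{2d}\le CB^{-d(J-k+5)}.\tag{10}$$

**Step 3: Counting memory states.** Let $\mathcal G$ be the event that both extended runs are accurate and that the optimal guess of $c_+^{(j)}$ from $(Z_+,Y_+)$ is correct. Then

$$\mathbb P(\mathcal G^c)\le2^{J+2}\eta+\operatorname{err}(Ij).$$

Suppose first that $j\ge h$, so $k=j$. Condition on everything except $(c_+^{(j)},\mathbf y)$, which remains uniform. Let $p_z$ be the conditional probability of $\mathcal G\cap\{Z_+=z\}$. Two outcomes in this event have the same $c_+^{(j)}$, because the guess is correct in both. They therefore have the same two extended scripts and the same two decoders. By accuracy, their words collide. Thus

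$$\Big(\sum_zp_z\Big)^2\overset{(a)}\le K\sum_zp_z^2\overset{(b)}\le KB^{-dj}\chi\le B^{d(J-k)}\chi,$$

where $(a)$ is the Cauchy–Schwarz inequality and $(b)$ applies the preceding observation to two independent outcomes.

Suppose now that $j<h$, so $k=h$. Condition on everything except $\mathbf y$, and define $p_z$ in the same way. Both extended scripts are now fixed, so at most $K_0$ of the $p_z$ are nonzero. The same argument gives

$$\Big(\sum_zp_z\Big)^2\le K_0\chi=B^{d(J-k+4)}\chi.$$

In both cases, (10) and Jensen's inequality yield $\mathbb P(\mathcal D\cap\mathcal G)\le CB^{-d/2}$. Adding $\mathbb P(\mathcal G^c)$ proves (8). ∎

## APPENDIX II. PROOF OF LEMMA 2

**Step 1: The reward.** Call the following actions *licensed*, and give each an *anchor* $p(a)$.

- The idle action has anchor $o$.
- The first move of an uncrowded thread $i$ has anchor $g_i$.
- Its move at time $2\le t<\ell$ after signal $y$ has anchor $\beta_y(c_t)$.
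- Its reports $(c_\ell,\hat y)$, with $\hat y=(\hat y_2,\dots,\hat y_\ell)$, have anchor $\beta_{\hat y_\ell}(c_\ell)$.

No action is listed twice, since moves record their signal and destination, reports record their center, and the centers are distinct. By (3), the centers of uncrowded threads are at least $12B^2\rho$ from each other and from $o$. The $g_i$ are at least that far from each other and from all centers. By (5), any two distinct anchors are therefore at least $B\rho/C$ apart. Two licensed actions share an anchor only if they are reports of one thread with the same last letter.

Put $q(a,y')=\beta_{y'}(c')$ for a move with destination $c'$, and $q(a,y')=o$ for the other licensed actions. For a report of a thread of type $I$, let $k=\max\{j(I),h\}$ and $\hat b=\beta_{\hat y_\ell}(x_\ell(\hat y))$, and define the bonus

$$\Gamma(s,a)=\frac{\rho}{\rho_k}\Big(\|e_s-p(a)\|^2-\|e_s-\hat b\|^2\Big).$$

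Other actions have $\Gamma=0$. By (4) and (6), $\|\hat b-p(a)\|\le\rho_k/2$. For licensed actions let

$$\bar r(s,a)=-\|e_s-p(a)\|^2+\gamma\,\mathbb E\big[\|e_{S'}-q(a,Y')\|^2\mid s,a\big]+\Gamma(s,a),$$

where $(S',Y')$ are the next state and observation. This lies in $[-3,3]$. For unlicensed actions let $\bar r=-(6T+1)$. The required reward is $r=(\bar r+6T+1)/(6T+4)$.

We work with $\bar r$, which only multiplies losses by $6T+4$. Comparison with always idling shows that an unlicensed action has $V_t^\star-Q_t^\star\ge4$ at every belief. In particular, optimal policies use only licensed actions.

**Step 2: Leaving the script is costly.** Let $\Psi(b)=1-\|b\|^2$, so that $\sum_sb(s)\|e_s-p\|^2=\Psi(b)+\|b-p\|^2$. Under licensed actions, the return from belief $b$ at time $t$ telescopes to

$$-\Psi(b)+\gamma^{T+1-t}\,\mathbb E\Psi(b_{T+1})+\sum_{t'=t}^T\gamma^{t'-t}\,\mathbb E\,\Xi_{t'},\tag{11}$$

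where

$$\Xi_t=\gamma\|b_{t+1}-q(A_t,Y_{t+1})\|^2-\|b_t-p(A_t)\|^2+\langle b_t,\Gamma(\cdot,A_t)\rangle.$$

Write $w=\|b_t-p(A_t)\|$. For a licensed move, the proof of (6) applied to $x_t=c_t$ gives $\|F_a(p(a))-c'\|\le\rho/4$. This is immediate for a first move. By (4), it follows that $\|b_{t+1}-q\|\le w/4+\rho/2$. For the other licensed actions, $b_{t+1}=q=o$. The expected bonus of a report is

$$\langle b_t,\Gamma(\cdot,a)\rangle=\frac\rho{\rho_k}\big(w^2-\|b_t-\hat b\|^2\big)\le\rho w\le\frac{w^2}4+\rho^2.\tag{12}$$

Together these give $\Xi_t\le-w^2/2+2\rho^2$.

Let $\Phi_t(b)=-\Psi(b)+\gamma^{T+1-t}\Psi(o)$. Since $o$ maximizes $\Psi$, (11) shows that every licensed $a$ satisfies

$$Q_t^\star(b,a)\le\Phi_t(b)-\tfrac12\|b-p(a)\|^2+2T\rho^2.$$

Now let $b$ be the belief at time $t\le\ell$ on a run of an uncrowded thread. Consider finishing the script, reporting the true word, and then idling. This policy has $w\le\rho/2$ throughout, a nonnegative bonus, and $b_{T+1}=o$. Hence $V_t^\star(b)\ge\Phi_t(b)-T\rho^2$.

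A licensed action whose anchor differs from that of this policy's action therefore has

$$V_t^\star(b)-Q_t^\star(b,a)\ge\tfrac12(B\rho/C-\rho/2)^2-3T\rho^2\ge\rho^2.\tag{13}$$

At time $\ell$, the reports with the correct anchor differ only in their bonuses. By (12) and (4), reporting $\hat y$ when the true word is $y$ has

$$V_\ell^\star(b)-Q_\ell^\star(b,a)\ge\frac{\rho}{4\rho_k}\|x_\ell(\hat y)-x_\ell(y)\|^2.\tag{14}$$

**Step 3: Unserved threads cause loss.** Fix a deterministic policy $\pi$ on $f$. In an uncrowded thread, a *mistake* at time $t<\ell$ is any action other than the prescribed move. At time $\ell$ it is any action other than a report with the correct anchor and $\|x_\ell(\hat y)-x_\ell(y)\|\le\tau_k$. By Step 1, (13) and (14), the first mistake has

$$V_t^\star-Q_t^\star\ge\frac{\rho\tau_k^2}{4\rho_k}\ge C^{-1}B^{-(J+h+6)}.$$

Let $\mathsf Z_i$ be the set of memory states at which $\pi$ issues a report of thread $i$ at that thread's final time. Uncrowded threads with the same final time have disjoint sets, so $\sum_i|\mathsf Z_i|\le TK$. The number of them with $|\mathsf Z_i|>K_0$ is thus at most $TK/K_0\le TN/B^d\le\eta N/8$.

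At least $\eta N/4$ threads are therefore uncrowded and unserved and have $|\mathsf Z_i|\le K_0$. In each of them, more than a fraction $\eta$ of the words lead to a mistake. Otherwise $\mathsf Z_i$, with the decoder that reads $x_\ell(\hat y)$ off the report, would satisfy (7).

Every signal has conditional probability at least $1/(2B)$. So in each such thread a mistake occurs with probability at least $2^{-T}\eta$. By (1), the loss is at least $\gamma^T2^{-T}(\eta^2/4)\,C^{-1}B^{-(J+h+6)}$. ∎

## APPENDIX III. PROOFS OF THEOREM 1 AND COROLLARY 1

Take $B=\max\{B_0,\lceil(2K)^{1/(dJ)}\rceil\}$, so that $2K\le B^{dJ}\le CK$. For $4\le h\le J$, draw independent random scripts for the $N$ threads.

A thread is crowded with probability at most $T(NT+1)B^{-d(h-2)}\le2T^2B^{-d}$. By Markov's inequality, with probability at least $1/2$ there are at most $\eta N/8$ crowded threads. Condition on this event, and let $r$ be the reward of Lemma 2.

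Before conditioning, Lemma 1 and Chernoff's bound show that a fixed encoder has at most $\eta N/2$ unserved threads with probability at most $e^{-\eta N/8}$. Hence every encoder $f$ satisfies

$$\mathbb P_r\big(\operatorname{loss}(f,r)<C^{-1}B^{-(J+h+6)}\big)\le2e^{-\eta N/8}.\tag{15}$$

**Proof of Theorem 1.** Let $h\ge4$ be the least integer with $B^{d(h-4)}\ge W$.

Suppose $h\le J$. Then $N\ge B^dW$, so the right side of (15) is at most $2^{-W-2}$. By a union bound, for any family of at most $2^W$ encoders, some reward gives all of them a loss of at least $C^{-1}B^{-(J+h+6)}$. Minimality of $h$ gives $B^h\le B^5W^{1/d}$, and we also have $B^h\le B^J\le CK^{1/d}$. The loss is therefore at least

$$C^{-1}B^{-11}\big(K\min\{K,W\}\big)^{-1/d},\tag{16}$$

which implies the stated bound.

A randomized encoder is a mixture of deterministic ones. By Markov's inequality, with probability at least $1-2^{-W-1}$ over $r$, the event in (15) holds for a set of seeds of probability at most $1/2$. The union bound then gives the same conclusion with half the loss, even if the policy is chosen after the seed.

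Suppose $h>J$. Then $\min\{K,W\}\ge KB^{-4d}$, so (16) follows from the classical quantization bound $C^{-1}K^{-2/d}$, which we recall. Choose $2K$ strictly positive distributions at mutual distance at least $K^{-1/d}/C$. Make them equally likely initial posteriors, as was done for the threads. Use these distributions as the actions, all with the same dynamics, and let $r(s,a)=1-\|e_s-a\|^2/2$.

A deterministic policy uses at most $K$ actions at time 1. With probability at least $1/2$, it therefore loses $\|b_1-A_1\|^2/2\ge K^{-2/d}/C$. This holds for every encoder and every seed. ∎

**Proof of Corollary 1.** Take $h=4$, so that $N=B^d\ge K^{1/J}$. The second claim follows from (15) and a union bound.

For the first claim, round the filter at each step to a $K$-point net of radius $CK^{-1/d}$. The belief update after a move is $1/4$-Lipschitz by (4). After any other action it does not depend on the previous belief. The error is therefore at most $4/3$ times the radius at every history, which gives $\delta^{\mathsf S}\le CK^{-1/d}$. ∎

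## APPENDIX IV. PROOF OF THEOREM 2

Let $\mathbb B$ be the unit ball in $\mathbb R^d$, and write

$$\partial^2F(x;v)=F(x+v)+F(x-v)-2F(x).$$

The next lemma is a version for functions of the Macbeath-region covering in [18]. We prove it in the form that we need. We use John's theorem, which says that a convex body contains an ellipsoid whose dilation by $d$ about its center contains the body. For a symmetric body, the ellipsoid is concentric and the factor $\sqrt d$ suffices.

*Lemma 3:* For $0<\mu\le1$ there is a collection of at most $(2/\mu)^C$ ellipsoids with the following property. For every convex 1-Lipschitz $V\colon\mathbb R^d\to\mathbb R$, the ball $\mathbb B$ is covered by at most $C\mu^{-d/2}$ members $x+E$, each satisfying $\partial^2V(z;v)\le2\mu$ for all $z\in x+E$ and $v\in E$.

*Proof:* Let $F=V+\|\cdot\|^2/2$ and $M(x)=\{v:\partial^2F(x;v)\le\mu\}$. This is a symmetric convex body with $(\mu/3)\mathbb B\subseteq M(x)\subseteq\mathbb B$. Let $G_x$ be $F$ minus a supporting affine function at $x$. Then $0\le G_x\le\mu$ on $x+M(x)$, so

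$$\partial^2V(z;v)\le\partial^2F(z;v)\le2\mu\quad\text{whenever }z\pm v\in x+M(x).\tag{17}$$

By convexity in $v$, it follows that $M(z)\supseteq\frac14M(x)$ for $z\in x+\frac12M(x)$. Applying this twice gives

$$\tfrac14M(x)\subseteq M(z)\subseteq4M(x)\quad\text{for }z\in x+\tfrac18M(x).\tag{18}$$

Let $D(x)=\{p:F(y)\ge F(x)+\langle p,y-x\rangle-\mu\text{ for all }y\}$. Its support function in direction $v$ is $\inf_{t>0}[F(x+tv)-F(x)+\mu]/t$ [19, Sec. 23].

If $v$ is on the boundary of $M(x)$, then $G_x(x+v)\ge\mu/2$ after possibly changing the sign of $v$. Hence $[G_x(x+tv)+\mu]/t\ge\mu/2$ for all $t>0$, and $\langle\cdot,v\rangle$ varies by at least $\mu/2$ on $D(x)$.

Change coordinates so that $\mathbb B\subseteq M(x)\subseteq\sqrt d\,\mathbb B$, transforming $D(x)$ by the inverse transpose. Then $D(x)$ has width at least $\mu/(2\sqrt d)$ in every direction, so it contains a ball of radius $\mu/C$. The product of the two volumes is unchanged by this transformation. Thus

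$$\operatorname{vol}M(x)\cdot\operatorname{vol}D(x)\ge\mu^d/C.\tag{19}$$

Consider $\Omega=\{(x,p):\|x\|\le2,\ p\in D(x)\}$. On this set $\|p\|\le5$, and any two points satisfy $\langle p-p',x-x'\rangle\ge-2\mu$. So if $x+p=x'+p'$, then $\|x-x'\|^2\le2\mu$. Integrating in Minty's coordinates $(x,x+p)$ gives $\operatorname{vol}\Omega\le C\mu^{d/2}$.

Let $a=1/(272\sqrt d)$, and take a maximal family of disjoint sets $x_i+aM(x_i)$ with $x_i\in\mathbb B$. By (18) and (19), the part of $\Omega$ above each has volume at least $\mu^d/C$. The family therefore has at most $C\mu^{-d/2}$ members.

For any $y\in\mathbb B$, the set $y+aM(y)$ meets some $x_i+aM(x_i)$. By (18), $M(y)\subseteq16M(x_i)$. Hence $y\in x_i+17aM(x_i)\subseteq x_i+\frac1{16}E_i$, where $E_i$ is the John ellipsoid of $M(x_i)$.

The semiaxes of $E_i$ lie between $\mu/C$ and $1$. Round $x_i$, and a matrix that maps $\mathbb B$ onto $\frac3{16}E_i$, to a grid of mesh $\mu/C$. This gives $x\in x_i+\frac1{16}E_i$ and $\frac18E_i\subseteq E\subseteq\frac14E_i$, with at most $(2/\mu)^C$ possible outcomes. The sets $x+E$ cover $\mathbb B$, and $x+2E\subseteq x_i+M(x_i)$. Now (17) completes the proof. ∎

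**Rounded filters.** Given maps $q_t\colon\Delta(\mathsf S)\to\Delta(\mathsf S)$ with at most $K$ values each, let $Z_1=q_1(b_1)$. Let $Z_{t+1}$ be $q_{t+1}$ applied to the Bayes update of $Z_t$, with an arbitrary choice when that update is undefined. In state $z$, play an action that is optimal at belief $z$.

Let $\alpha_{t,z}(s)$ be this controller's value from $(S_t,Z_t)=(s,z)$. Extend $V_t^\star$ to the affine hull of the simplex as the maximum of the linear value functions of all deterministic policy trees. It is $\Lambda$-Lipschitz with $\Lambda=T\sqrt n$. The function

$$g_{t,z}(b)=V_t^\star(b)-\langle b,\alpha_{t,z}\rangle$$

is then convex, nonnegative and $2\Lambda$-Lipschitz on the whole affine hull.

Put $\epsilon_t=\sup_{b\in\Delta(\mathsf S)}g_{t,q_t(b)}(b)$ and $\epsilon_{T+1}=0$. The loss is at most $\epsilon_1$. Let $b_y$ be the Bayes update of $z$ under the chosen action $a$ and observation $y$. The Bellman equations give

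$$g_{t,z}(z)=\gamma\sum_y\mathbb P(y\mid z,a)\,g_{t+1,q_{t+1}(b_y)}(b_y)\le\epsilon_{t+1}.\tag{20}$$

For a uniform net, (20) gives $\epsilon_t\le\epsilon_{t+1}+CK^{-1/d}$. This proves $\mathcal L(K,0)\le CK^{-1/d}$.

**Using the parameter bits.** Let $R=\min\{K,W\}/(C_0\log2K)$ for a sufficiently large constant $C_0$. If $R<1$, the uniform net already gives the claimed bound.

Otherwise set $\mu=R^{-2/d}$. The simplex lies in the unit ball about $o$, so Lemma 3 applied to $V_t^\star/\Lambda$ covers it by at most $C_1R$ ellipsoids. Let $\phi=3(C_1R/K)^{1/d}$, which is at most $1$ when $C_0$ is large.

For each ellipsoid in the collection, fix a $\phi$-net of $(x+E)\cap\Delta(\mathsf S)$ in the norm with unit ball $E$. It can be chosen with at most $(3/\phi)^d$ points. Let $q_t(b)$ be a nearest net point in the first ellipsoid of the cover that contains $b$. Then $q_t$ has at most $K$ values.

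The encoder depends on the reward only through the $T$ lists of ellipsoids. For large $C_0$, there are at most $2^{CR\log2R}\le2^W$ choices of these lists.

Finally, let $z=q_t(b)$, and write $b=z+\phi v$ with $z\in x+E$ and $v\in E$. With $g=g_{t,z}$,

$$g(b)\overset{(a)}\le(1-\phi)g(z)+\phi\,g(z+v)\overset{(b)}\le(1+\phi)g(z)+2\Lambda\phi\mu\overset{(c)}\le2\epsilon_{t+1}+2\Lambda\phi\mu,$$

where $(a)$ is convexity, $(b)$ uses Lemma 3 and $g(z-v)\ge0$, and $(c)$ uses (20). Hence

$$\epsilon_1\le C\phi\mu\le C(KR)^{-1/d},$$

which is the claimed bound. ∎
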